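# A Short Proof of the Error Formula for Privacy-preserving Wi-Fi Analytics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Perturbed Bloom filters make it possible to estimate how many devices visited exactly $t$ out of $n$ locations without storing their identifiers. Alaggan, Cunche, and Gambs gave an exact formula for the additive error of such an estimator, assuming that the filters share truly random hash functions. Their derivation uses nine intermediate statements, one of which is left as a conjecture. We prove the same formula, under the same assumption, from a single counting identity. This identity is a form of Waring's classical formula and follows in a few lines from the binomial theorem. We apply it once to the sets of devices and once to the filters. The conjecture is not needed, although the same calculation proves it. For completeness, we also prove their pan-privacy theorem for announced intrusions.

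**Keywords:** Physical Analytics, Bloom Filters, Distinct Counting, Inclusion-Exclusion, Pan Privacy.

## 1 Introduction

An operator of Wi-Fi access points may wish to know how many devices return on several days or travel between several places. Keeping a list of MAC addresses for each day or place answers these questions, but it also exposes the movements of individuals. Alaggan, Cunche, and Gambs [1] proposed to replace each list by a randomized Bloom filter, called Pan-Private BLIP, and to estimate the counts from these filters.

The central result of their analysis [1, Theorem 4.4] splits the error of the estimate exactly into three terms: a collision bias, a hashing fluctuation and an error due to the perturbation. Its proof treats items and bit positions separately. Items are handled through linear operators on the $2^n-1$ regions of a Venn diagram. Bit positions are handled through a recurrence whose solution is conjectured [1, Conjecture B.6]. Identities between Pascal matrices then connect the two parts.

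In this paper, our contribution is a short and unconditional proof of this theorem. It rests on the observation that the two parts are the same counting problem. An unperturbed Bloom filter is a set of positions, and hashing commutes with unions. Hence the linear map that turns union sizes into $t$-out-of-$n$ counts for the items does the same for the positions. The only probability left to compute is that of a given position being empty. The counting identity itself is classical (see Section 6), and we prove it in full.

The paper is organized as follows. Section 2 fixes the notation. Section 3 states the privacy guarantee and Section 4 the main theorem. We compare the two proofs in Section 5, review earlier work in Section 6 and conclude in Section 7. The proofs are in the appendices. That of the main theorem is Appendix B, which uses only the definitions of Sections 2 and 4.

## 2 Background

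### 2.1 Families of Sets

Let $[n]=\{1,\dots,n\}$, with $n\geqslant1$. For a family $A=(A_1,\dots,A_n)$ of finite sets, not necessarily distinct or non-empty, write $A_J=\bigcup_{i\in J}A_i$ for $J\subseteq[n]$. We associate with $A$ two vectors indexed by $[n]$:

$$T_t(A)=\bigl|\{x : x \text{ lies in } A_i \text{ for exactly } t \text{ indices } i\}\bigr|,\qquad \Phi_j(A)=\sum_{|J|=j}|A_J| .$$

### 2.2 Bloom Filters

A Bloom filter [2] has $m\geqslant2$ positions and $k\geqslant1$ hash functions $h_1,\dots,h_k$ with values in $[m]$. We identify the filter of a set $s$ with the set of positions holding a one,

$$h(s)=\{h_\ell(x): x\in s,\ \ell\in[k]\}.$$

The hash functions are *truly random* if all the values $h_\ell(x)$ are independent and uniform in $[m]$. Throughout, $\varphi=(1-1/m)^k$. The statements of [1] are written for $k=1$, with a remark on larger $k$. We treat all $k$ at once.

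### 2.3 Pan Privacy

Pan privacy [3] protects the memory of a streaming algorithm as well as its output. An *announced intrusion* reveals the current state, and the algorithm is told before it makes any further change. We record intrusions as marks in the stream. The distance $\Delta(S,S')$ between two marked streams is the least size of a set $X$ of items such that deleting all occurrences of these items makes the streams equal, marks included. This makes explicit that intrusions occur at corresponding moments of the two streams.

**Definition 2.1 (Differential Pan Privacy).** An algorithm is *$\varepsilon$-differentially pan-private for $d-1$ announced intrusions* if, for all streams $S,S'$ with $d-1$ marks, the probabilities under $S$ and $S'$ of any event concerning the revealed states and the output are within a factor $\exp(\varepsilon\,\Delta(S,S'))$ of each other.

## 3 Pan-Private Bloom Filters

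### 3.1 Pan-Private BLIP

We recall the mechanism of [1]. Given $\varepsilon>0$, let $\mu=(1+e^{\varepsilon/k})^{-1}$ and $\eta_0=1-2\mu$. The mechanism keeps $m$ bits and a public parameter $\eta$, initially $\eta_0$, which defines $\mu_0=(1-\eta)/2$ and $\mu_1=(1+\eta)/2$. All coins are fresh and independent.

1. *Initialization.* Every bit is drawn from Bernoulli($\mu_0$).
2. *Addition of $x$.* The bits at $h_1(x),\dots,h_k(x)$ are redrawn from Bernoulli($\mu_1$).
3. *Recovery from an intrusion.* Every bit is redrawn from Bernoulli($\mu_b$), in which $b$ is its current value, and $\eta$ is multiplied by $\eta_0$.

The output is the final state.

### 3.2 Privacy Analysis

**Theorem 3.1 (Pan privacy; [1, Theorem 3.2]).** *For any fixed hash functions and any $d\geqslant1$, Pan-Private BLIP is $(d\varepsilon)$-differentially pan-private for $d-1$ announced intrusions.*

The proof, in Appendix A, is the usual argument for composing randomized responses, and we claim no novelty for it.

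## 4 Distinct Counting

### 4.1 t-out-of-n Distinct Count

Fix a family $s=(s_1,\dots,s_n)$ of finite sets. Let $B=(h(s_1),\dots,h(s_n))$ be their unperturbed filters, built with the same hash functions.

**Definition 4.1 (Counts and densities).** The vector of *$t$-out-of-$n$ distinct counts* is $\boldsymbol T=\boldsymbol T(s)$, and the vector of *$t$-out-of-$n$ densities* is $\boldsymbol D=\boldsymbol T(B)/m$.

### 4.2 The Estimator and Its Error

The method of [1] first computes an estimate $\widehat{\boldsymbol D}$ of $\boldsymbol D$ from the perturbed filters, using the un-flipping procedure of [4], and then rescales it. We need no property of this procedure, so $\widehat{\boldsymbol D}$ may be any vector of $\mathbb R^n$.

**Definition 4.2 (Estimator and error terms [1]).** The estimator is $\widehat{\boldsymbol T}=\widehat{\boldsymbol D}/\ln(1/\varphi)$. Let $\boldsymbol\Phi=\boldsymbol\Phi(s)$ and, for $j\in[n]$, let $v_j=\binom nj$ and $\Psi_j=\sum_{|J|=j}\varphi^{|s_J|}$. The three error terms are

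$$\boldsymbol e_T=\boldsymbol\Phi+\frac{\boldsymbol v-\boldsymbol\Psi}{\ln\varphi},\qquad \boldsymbol e_H=\boldsymbol D-\mathbb E[\boldsymbol D],\qquad \boldsymbol e_F=\widehat{\boldsymbol D}-\boldsymbol D,$$

in which the expectation is over the hash functions.

Let $M$ be the $n\times n$ matrix with entries

$$M_{t,j}=(-1)^{n+t+j-1}\binom{j}{n-t},\qquad t,j\in[n].$$

This is the matrix denoted by $Q^{-1}$ in [1].

**Theorem 4.3 (Additive error; [1, Theorem 4.4]).** *If the $n$ filters share truly random hash functions then, for every outcome of the hashing and every $\widehat{\boldsymbol D}$,*

$$\boldsymbol T-\widehat{\boldsymbol T}=M\boldsymbol e_T+(\boldsymbol e_H+\boldsymbol e_F)/\ln\varphi .$$

The proof is in Appendix B. Appendix C derives two auxiliary statements of [1] that the proof does not need, including the conjecture.

## 5 Discussion

The proof in [1] passes through its statements B.1–B.8 and C.1. One could complete it by citing Waring's formula for Conjecture B.6. The operators on the Venn diagram (B.7), the inversion of $Q$ (B.3) and the conversion between two indexings of the probability vector (B.2) would still remain.

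In our proof, a single use of the binomial theorem replaces all of these steps and the recurrence (B.5). The entries of $M$ appear directly as coefficients of powers of $z-1$, so no matrix is inverted. The argument also shows why the same matrix governs both the counts and the densities.

Randomness enters only through the expected size of a hashed union. Consequently, the identity holds for any other distribution of the shared hash functions, once $\varphi^{|s_J|}$ is replaced by $1-\mathbb E|h(s_J)|/m$ in the definition of $\boldsymbol\Psi$. Like the original theorem, it is an exact decomposition and does not bound $\boldsymbol e_F$, whose size depends on the un-flipping procedure.

## 6 Related Work

The closest work is [1], to which the mechanism, the estimator and the statements of both theorems are due. We know of no other proof of its error formula.

The probability that exactly $t$ of $n$ events occur is given by a classical inclusion-exclusion formula, often attributed to Waring or Jordan [5, Chapter IV]. Schuette and Nesbitt gave an operator version of it, which Gerber [6] proved for dependent events using indicator functions. Lemma B.1 is this formula written for unions, and its proof is the same indicator argument applied to complements. What we add is its use on both sides of the hash function.

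The expected number of empty positions is the basis of the linear counting method of Whang, Vander-Zanden, and Taylor [7]. Burns [8] studied unions and intersections of Bloom filters through occupancy distributions. In the private setting, Alaggan, Cunche, and Minier [4] estimated $t$-out-of-$n$ counts of perturbed bit vectors, and Stanojevic, Nabeel, and Yu [9] considered unions and intersections of two sets. Hehir, Ting, and Cormode [10] later showed how to merge perturbed sketches for distinct counting. These works concern other estimators or other steps of the estimation, and we use none of their results.

## 7 Conclusion

For filters sharing truly random hash functions, the error formula of [1] follows from one counting identity and one expectation. The result no longer depends on a conjecture, and its proof shows which quantity must be recomputed when the hashing model changes.

## A Proof of Pan Privacy

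*Proof of Theorem 3.1.* The marks cut the stream into $d$ epochs. The adversary sees the state at the end of each epoch. Given the earlier states, the bits of the next one are independent, since each is the last coin tossed at its position. By the chain rule, the probability of a given sequence of $d$ states is therefore a product of $dm$ factors, one for each epoch and position.

Every factor lies in $[\mu,1-\mu]$, because $0<\eta\leqslant\eta_0$. It depends on the stream only through whether some item of that epoch hashes to that position. If $S$ and $S'$ agree after deleting the items of $X$, then at most $dk|X|$ factors differ, each by a ratio of at most $(1-\mu)/\mu=e^{\varepsilon/k}$. The two products are thus within a factor $e^{d\varepsilon|X|}$. Summing over the sequences in an event completes the proof. □

## B Proof of Additive Error

**Lemma B.1 (Waring's formula for unions).** *Every family $A$ of $n$ finite sets satisfies $\boldsymbol T(A)=M\boldsymbol\Phi(A)$.*

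*Proof.* Fix $x\in A_{[n]}$ and let $R=\{i: x\in A_i\}$, so that $x\in A_J$ if and only if $J$ meets $R$. For any finite set $K$, the binomial theorem gives

$$\sum_{J\subseteq K}(z-1)^{|J|}=z^{|K|}. \tag{1}$$

Subtracting the case $K=[n]$ from the case $K=[n]\setminus R$ yields

$$z^{\,n-|R|}-z^n=-\sum_{J:\ x\in A_J}(z-1)^{|J|}.$$

For $t\in[n]$, the coefficient of $z^{n-t}$ in $-(z-1)^j$ is $M_{t,j}$. Comparing these coefficients, we obtain

$$\mathbf 1\bigl[\,|R|=t\,\bigr]=\sum_{J:\ x\in A_J}M_{t,|J|}.$$

Summing over $x$ gives $T_t(A)=\sum_{J\neq\varnothing}M_{t,|J|}\,|A_J|=\sum_{j=1}^n M_{t,j}\Phi_j(A)$. □

*Proof of Theorem 4.3.* Since $B_J=h(s_J)$, a given position lies outside $B_J$ with probability $(1-1/m)^{k|s_J|}=\varphi^{|s_J|}$. Hence $\mathbb E|B_J|=m(1-\varphi^{|s_J|})$, and so $\mathbb E[\boldsymbol\Phi(B)]=m(\boldsymbol v-\boldsymbol\Psi)$. Applying Lemma B.1 to $s$ and to $B$ gives

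$$\boldsymbol T=M\boldsymbol\Phi,\qquad \mathbb E[\boldsymbol D]=M(\boldsymbol v-\boldsymbol\Psi).$$

By Definition 4.2, $-\widehat{\boldsymbol T}=(\mathbb E[\boldsymbol D]+\boldsymbol e_H+\boldsymbol e_F)/\ln\varphi$. Therefore

$$\boldsymbol T-\widehat{\boldsymbol T}=M\Bigl(\boldsymbol\Phi+\frac{\boldsymbol v-\boldsymbol\Psi}{\ln\varphi}\Bigr)+\frac{\boldsymbol e_H+\boldsymbol e_F}{\ln\varphi}=M\boldsymbol e_T+\frac{\boldsymbol e_H+\boldsymbol e_F}{\ln\varphi}.\qquad\square$$

## C Proofs of Auxiliary Statements

**Proposition C.1 (Inverse matrix).** *$M$ is the inverse of the matrix $Q$ of [1], whose entries are $Q_{j,r}=\binom nj-\binom{n-r}{j}$ for $j,r\in[n]$.*

*Proof.* Let $A$ consist of $r$ copies of a singleton and $n-r$ empty sets. Then $\boldsymbol\Phi(A)$ is the $r$th column of $Q$ and $\boldsymbol T(A)$ is the $r$th standard basis vector. Lemma B.1 gives $MQ=I$. □

**Proposition C.2 ([1, Conjecture B.6]).** *Suppose that the filters share truly random hash functions. Let $P_t$ be the probability that a given position holds a one in exactly $t$ unperturbed filters, and let $\Psi_0=1$. Then, for $0\leqslant t\leqslant n$,*

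$$P_t=\sum_{j=0}^n(-1)^{j+n-t}\binom{j}{n-t}\Psi_j .$$

*Proof.* Let $K$ be the random set of indices of the filters holding a zero at this position. We have $\Pr[J\subseteq K]=\varphi^{|s_J|}$. Taking expectations in (1) gives

$$\sum_{t=0}^n P_t\,z^{n-t}=\sum_{j=0}^n\Psi_j\,(z-1)^j ,$$

and it remains to compare the coefficients of $z^{n-t}$. □

## D Example

For $n=2$ we have $M=\begin{pmatrix}-1&2\\1&-1\end{pmatrix}$, and Lemma B.1 reads

$$T_1=2|s_1\cup s_2|-|s_1|-|s_2|,\qquad T_2=|s_1|+|s_2|-|s_1\cup s_2| .$$

With $|s_1|=|s_2|=25000$ and $|s_1\cap s_2|=10000$, the bias term for the intersection is

$$(M\boldsymbol e_T)_2=10000+\frac{1-2\varphi^{25000}+\varphi^{40000}}{\ln\varphi}.$$

The worked example in [1, Appendix E] prints this quantity with the opposite sign. The sign above is the one that follows from the definitions and from the statement of the theorem in [1].
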